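# Nearest Factorizations and Local Acceleration at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\mathcal L(XY^\top)$ and $\mathcal L(UU^\top)$ over factors whose width $k$ may exceed the rank $r$ of the solution $M^*$. Local analyses of such problems commonly rest on Procrustes alignment, and we show that it can point uphill when $k>r$. We align instead with the nearest exact factorization of $M^*$, allowing extra columns and unequal factors. The segment to this point is mapped to a straight segment of matrices, up to a remainder of rank at most $r$. We bound the remainder by the error and the imbalance of the factors, with constants independent of width and dimension.

For losses with restricted convexity, restricted smoothness and quadratic growth, this gives local guarantees for Nesterov's method with no projection, regularizer, preconditioner or restart. From a nearly balanced warm start, the loss gap is $O(k/t^4)$ at every width, against $O(k/t^2)$ for gradient descent. For $k\ge2r$, both rates are tight in the worst case at the step sizes considered. From a warm start with suitable imbalance, convergence is linear at an accelerated, width-independent rate. This covers $k=r$ in both models, and $XY^\top$ at every width up to the number of rows of $X$. We also obtain local guarantees for the subgradient method on sharp convex losses.

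## 1 Introduction

Many low-rank estimation problems are solved by minimizing

$$\mathcal G(W)=\mathcal L(XY^\top),\qquad W=(X,Y)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}, \tag{1.1}$$

where the loss $\mathcal L$ has a minimizer $M^*$ of rank $r$ with $1\le r\le k$. The positive semidefinite (PSD) problem $\min_U\mathcal L(UU^\top)$ is the case $X=Y=U$.

For the PSD problem with $k=r$, Zhou, Cao and Gu (2020) proposed accelerated factored gradient descent (AFGD). It keeps every iterate Procrustes-aligned with the initial point, which exposes a local convexity of the objective. Plain Nesterov momentum did about as well in their experiments, and they asked whether it is provably accelerated.

In practice, the rank is usually unknown, the factors are often different, and no alignment is performed. When $k>r$, the solution set of (1.1) can be singular, and $\mathcal G$ can grow only quartically away from it. This leads to a broader question:

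*Does the convexity of the loss survive factorization at every width, in a form that plain momentum can use?*

We give an affirmative answer near the solution. Our contributions are as follows.

- **A replacement for Procrustes alignment.** Theorem 3.2 bounds the nonlinearity of the product map along the segment to the nearest exact factorization. It holds for all pairs of factors and does not involve the loss.
- **Acceleration at every width.** Under Assumption 4.1 and from a nearly balanced warm start, Nesterov's method converges as $O(k/t^4)$ (Theorem 4.3). For $k\ge2r$, no momentum coefficients in $[0,1]$ improve this rate at the same step size (Proposition 4.8).
- **A linear rate.** Under Assumption 4.1 and from a warm start with suitable imbalance, the method needs $O(\sqrt{\widehat L\sigma_1/(\mu\sigma_r)}\log(1/\epsilon))$ iterations, with the constants defined below (Theorem 4.4). For $k=r$ this answers the question of Zhou et al. (2020) under our assumption, and lowers their factor $(\sigma_1/\sigma_r)^{3/2}$ to $(\sigma_1/\sigma_r)^{1/2}$.
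- **Nonsmooth losses.** For sharp convex losses, the subgradient method converges at every width from a nearly balanced warm start (Theorem 4.7).

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|W\|^2=\|X\|_F^2+\|Y\|_F^2$. The nonzero singular values of $M^*$ are $\sigma_1\ge\dots\ge\sigma_r$. We fix any $\sigma\in(0,\sigma_r]$. The error, imbalance and loss gap are

$$E(W)=XY^\top-M^*,\qquad D(W)=X^\top X-Y^\top Y,\qquad F(W)=\mathcal G(W)-\mathcal L(M^*).$$

A subscript $t$ denotes evaluation at the iterate $W_t$.

We treat two models together.

- In the *rectangular model*, $\mathcal W$ is the space of all pairs and $\mathcal C=\mathbb R^{m\times n}$.
- In the *PSD model*, $\mathcal W=\{(U,U)\}$, $\mathcal C$ is the PSD cone, and $\mathcal L$ is defined on symmetric matrices.

In both models $M^*\in\mathcal C$, and $\mathcal C_j$ is the set of matrices in $\mathcal C$ of rank at most $j$. The gradient of $\mathcal G$ on $\mathcal W$ is $(GY,G^\top X)$, where $G=\nabla\mathcal L(XY^\top)$.

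## 2 Related Work

**Exact rank.** Tu et al. (2016) and Bhojanapalli et al. (2016) analyzed factored gradient descent in the Procrustes distance. Ma et al. (2021) removed the balancing regularizer in rectangular matrix sensing. Li and Lin (2020) and Zhou et al. (2020) obtained acceleration by constraining the factor. The last paper is our starting point. Cui and Xu (2026) give another framework for hidden convexity in low-rank estimation.

**Overparameterization.** Zhuo et al. (2024) proved sublinear rates for PSD sensing. Xiong et al. (2024) proved a $t^{-2}$ lower bound for gradient descent, and showed that imbalance restores linear convergence in well-conditioned rectangular sensing. Josz and Ouyang (2026) computed Kurdyka–Łojasiewicz exponents for factorization and sensing. Chen et al. (2026) studied gradient descent with a balancing regularizer.

Faster convergence is available from other algorithms, using preconditioners (Zhang et al., 2023; Díaz et al., 2025) or occasional long Polyak steps (Davis et al., 2024). Our lower bound does not apply to them.

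For the loss $\|M-M^*\|_F^2$, Xu et al. (2024) proved Nesterov acceleration from an unbalanced start built from a sketch of $M^*$, following Ward and Kolda (2023). We borrow the idea of an unbalanced start from these two papers and from Xiong et al. (2024).

**Momentum without convexity.** Inequality (4.1) below is the aiming condition of Liu et al. (2023). Under a strong form of it, Gupta and Wojtowytsch (2024) proved discrete-time acceleration for affine solution sets. Tyurin et al. (2026, Table 50) report a local extension to curved sets under tube assumptions. Feng and Yuan (2026) obtained asymptotic acceleration under the Polyak–Łojasiewicz inequality. These hypotheses force quadratic growth of $\mathcal G$, which can fail when $k>r$.

Our treatment of momentum adapts the anchor-sequence argument of Alvarez and Attouch (2001) and Chambolle and Dossal (2015). For convex functions with quartic growth, the exponent four appears in Aujol et al. (2019). Our main new ingredient is Theorem 3.2, which makes such arguments available for (1.1) at every width.

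## 3 Alignment and Algorithm

### 3.1 Procrustes alignment fails when $k>r$

**Proposition 3.1.** For every $\kappa>17+12\sqrt2$ there is a strongly convex quadratic loss, with condition number $\kappa$ and a rank-one PSD minimizer, for which the following holds at width two. There are points $U$ arbitrarily close to the solution set such that

$$\langle\nabla_U\mathcal L(UU^\top),U-U^*\rangle<0,$$

where $U^*$ is the solution that is Procrustes-aligned with $U$.

The cause is visible in one redundant coordinate, where $x=y=u$ and the target is zero. Scaling both factors by $\theta$ gives the product $\theta^2u^2$. The redundant error therefore shrinks twice as fast as the remaining error, and the path of matrices bends. Scaling only one factor gives $\theta u^2$, which is linear in $\theta$. It is also a shortest way to reach $xy=0$.

### 3.2 Nearest exact factorizations

Let $\bar k=k+m+n$. We identify factors of width $k$ with factors of width $\bar k$ by appending zero columns. In both models, define

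$$\mathcal S=\{(P,Q)\in\mathbb R^{m\times\bar k}\times\mathbb R^{n\times\bar k}:PQ^\top=M^*\},\qquad h(W)=\tfrac12\operatorname{dist}^2(W,\mathcal S).$$

Let $(P,Q)$ be any point of $\mathcal S$ nearest to $W$. It need not be unique. Write

$$\Delta=(A,B)=(X-P,\,Y-Q),\qquad R=AB^\top.$$

Along the segment from $(P,Q)$ to $W$, the product is

$$(P+\theta A)(Q+\theta B)^\top=M^*+\theta E-\theta(1-\theta)R .$$

Thus $R$ measures how far this path is from a straight line.

**Theorem 3.2.** For every $k\ge r$, every $W\in\mathcal W$ and every nearest point $(P,Q)$, we have $R\in\mathcal C_r$ and

$$\|R\|_*\le\frac{6\|E\|_F+2\|D\|_F}{\sigma_r}\,\|E\|_F. \tag{3.1}$$

In the PSD model $D=0$, so the remainder is PSD and quadratically small at every width. Under Procrustes alignment it can be as large as $E$ itself.

### 3.3 The algorithm

The set $\mathcal S$ is used only in the analysis. The algorithm is Nesterov's method applied directly to (1.1). Starting from $W_{-1}=W_0\in\mathcal W$, it performs

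$$V_t=W_t+\beta_t(W_t-W_{t-1}),\qquad W_{t+1}=V_t-\eta\nabla\mathcal G(V_t). \tag{3.2}$$

In the PSD model this is Nesterov's method on $U\mapsto\mathcal L(UU^\top)$ with step size $\eta/2$.

## 4 Main Results

**Assumption 4.1.** The loss $\mathcal L$ is differentiable, and there are constants $0<\mu\le L$ such that, for all $M,N\in\mathcal C_{k+r}$,

$$0\le\mathcal L(N)-\mathcal L(M)-\langle\nabla\mathcal L(M),N-M\rangle\le\frac L2\|N-M\|_F^2,$$

$$\mathcal L(M)-\mathcal L(M^*)\ge\frac\mu2\|M-M^*\|_F^2 .$$

This holds under restricted smoothness and restricted strong convexity of order $k+r$, provided that $M^*$ satisfies the first-order optimality condition over $\mathcal C$. In the PSD model, $\nabla\mathcal L(M^*)$ may be nonzero. We set

$$\kappa=L/\mu,\qquad \delta=\sigma/\sqrt\kappa,\qquad \widehat L=L+\|\nabla\mathcal L(M^*)\|_2/\sigma_1 .$$

**Proposition 4.2.** Under Assumption 4.1, if $\|R\|_F\le\|E\|_F/(4\sqrt\kappa)$, then

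$$\langle\nabla\mathcal G(W),\Delta\rangle\ge\tfrac12F(W). \tag{4.1}$$

In particular, (4.1) holds whenever $24\|E\|_F+8\|D\|_F\le\delta$.

The next two theorems use the conditions

$$0<\eta\le\frac1{26\widehat L\sigma_1},\qquad F_0\le10^{-4}\mu\delta^2. \tag{4.2}$$

**Theorem 4.3 (Every width).** Suppose that Assumption 4.1 and (4.2) hold, and that $\|E_0\|_*\le\delta/100$ and $\|D_0\|_F\le\delta/100$. Let $s_t=2+t/100$ and $\beta_t=1-1/s_t$. Then the iterates (3.2) converge to an exact factorization of $M^*$, and

$$F_t\le\min\bigg\{\frac{4F_0+\|E_0\|_*/(4\eta)}{s_t^2},\ \frac{k}{\mu\eta^2s_t^4}\bigg\}\qquad\text{for all }t\ge0 .$$

From the same start, gradient descent ($\beta_t=0$) satisfies $F_t\le2000k/(\mu\eta^2t^2)$ for $t\ge1$.

The momentum schedule here does not depend on $r$, $\mu$ or $\sigma_r$.

We call $W_0$ **regular** if one of the following holds:

- $k=r$ and $\|D_0\|_2\le\sigma$;
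- $\frac\sigma2I_k\preceq D_0\preceq\sigma I_k$.

**Theorem 4.4 (Linear rate).** Suppose that Assumption 4.1 and (4.2) hold, and that $W_0$ is regular. Let $\alpha=\sqrt{\eta\mu\sigma}$ and $\beta_t=1-\alpha$. Then

$$F_t\le2F_0(1+\alpha/33)^{-t}.$$

With the largest allowed $\eta$, we obtain $F_t\le\epsilon$ after $O\big(\sqrt{\widehat L\sigma_1/(\mu\sigma)}\,\log(2F_0/\epsilon)\big)$ iterations, for any $\epsilon\le F_0$.

**Remark 4.5.** In the rectangular model with $k\le m$, every estimate $M_0$ of rank at most $k$ has a regular factorization. Let $A_0$ contain its top $k$ left singular vectors, with singular values $m_i\ge0$. Choose $x_i>0$ with $x_i^2-m_i^2/x_i^2=\sigma$, and set

$$X_0=A_0\operatorname{diag}(x_i),\qquad Y_0=M_0^\top A_0\operatorname{diag}(1/x_i).$$

Then $X_0Y_0^\top=M_0$ and $D_0=\sigma I_k$. This requires a lower bound on $\sigma_r$, but not the value of $r$.

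**Remark 4.6.** In the PSD model with $k=r$, every point is regular. Take $\sigma=\sigma_r$ and write $\chi=\sigma_1/\sigma_r$. Up to absolute constants, the guarantees compare as follows. The last entry comes from Lemma A.4(b), applied at a solution.

| Method | Iterations per halving | Sufficient initial Procrustes distance |
|---|---|---|
| AFGD (Zhou et al., 2020) | $\chi^{3/2}(\widehat L/\mu)^{1/2}$ | $\sqrt{\sigma_r}\,(\mu/\widehat L)^{3/2}\chi^{-9/2}$ |
| Theorem 4.4 | $\chi^{1/2}(\widehat L/\mu)^{1/2}$ | $\sqrt{\sigma_r}\,(\mu/\widehat L)\,\chi^{-1/2}$ |

Their result is stated for any optimum of the rank-$r$ problem. Our assumption is imposed at rank $2r$, and excludes optima that can be improved by raising the rank.

The next result does not use Assumption 4.1.

**Theorem 4.7 (Nonsmooth losses).** Let $\mathcal L$ be convex, let $0<\mu\le L$, and put $\kappa=L/\mu$. Suppose that, for every $M\in\mathcal C_k$ and $G\in\partial\mathcal L(M)$,

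$$\mathcal L(M)-\mathcal L(M^*)\ge\mu\|M-M^*\|_F,\qquad \sum_{i\le k}\sigma_i^2(G)\le L^2 .$$

While $F_t>0$, choose $G_t\in\partial\mathcal L(X_tY_t^\top)$ and set

$$g_t=(G_tY_t,G_t^\top X_t),\qquad W_{t+1}=W_t-\frac{F_t}{2\|g_t\|^2}\,g_t .$$

Assume that $h_0\le10^{-4}\sigma^2/(\kappa^2\sigma_1)$.

1. If $\|D_0\|_F\le\sigma/(10\kappa)$, then $\min_{t<2T}\|E_t\|_F\le91\sqrt k\,\kappa^2\sigma_1/T$ for all $T\ge1$.
2. If $W_0$ is regular, then $\|E_t\|_F^2\le17\sigma_1h_0\big(1-\sigma/(128\kappa^2\sigma_1)\big)^t$.

Finally, we show that the rates in Theorem 4.3, the scale $\delta$, and the imbalance term in (3.1) cannot be improved or removed in general.

**Proposition 4.8.**

1. Let $k>r$, $0<\mu\le L$ and $\eta>0$. There is a loss satisfying Assumption 4.1 with the following property. For every sufficiently large $T$, there is a start meeting the conditions on $W_0$ in Theorem 4.3 such that, for all step sizes $\eta_t\in[0,\eta]$ and momenta $\beta_t\in[0,1]$,
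$$\min_{t\le T}F_t\ge\frac{k-r}{128\mu\eta^2T^4}.$$
For gradient descent the same statement holds with $T^2$ in place of $T^4$.
2. For every $\kappa\ge8$ and $k\ge1$, there is a loss satisfying Assumption 4.1 with $r=1$ and $\sigma=\sigma_r$, such that $\mathcal G$ has a stationary point with $D=0$, $\|E\|_*\le6\delta$ and $F=16\mu\delta^2$.
3. For a fixed $M^*$, there are bounded factors with $E\to0$ and $\|R\|_F/\|E\|_F\to1/15$.

## 5 Conclusion

Near the solution, a convex loss with quadratic growth remains well behaved along the segment to the nearest exact factorization, provided that the factors are nearly balanced or regular. This suffices for plain momentum to accelerate at every width. Our convergence results do not cover random initialization, large indefinite imbalance, or products of more than two factors.

## A Proof of Main Results

We first record four elementary facts. Let $q$ be a pair of factors, let $G$ be a matrix, and put $g=(GY,G^\top X)$ and $M=XY^\top$. Then

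$$h(W+q)\le h(W)+\langle\Delta,q\rangle+\tfrac12\|q\|^2, \tag{A.1}$$

$$\langle g,\Delta\rangle=\langle G,E+R\rangle, \tag{A.2}$$

$$D(W-\eta g)=D(W)+\eta^2D(g),\qquad \|D(q)\|_F\le\|q\|^2, \tag{A.3}$$

$$\max\{\|X\|_2^2,\|Y\|_2^2\}\le\|M\|_2+\|D\|_2. \tag{A.4}$$

For (A.1), compare $W+q$ with the point $(P,Q)$. Statements (A.2) and (A.3) follow by expansion. Inequality (A.4) follows from

$$(XX^\top)^2=MM^\top+XDX^\top,\qquad (YY^\top)^2=M^\top M-YDY^\top. \tag{A.5}$$

### A.1 Proof of Proposition 3.1

Let $M^*=\operatorname{diag}(1,0)$ and $\rho=(\kappa-1)/(\kappa+1)$, so that $\rho>2\sqrt2/3$. With $Z=M-M^*$, define

$$\mathcal L(M)=\tfrac12\|Z\|_F^2+\rho Z_{11}Z_{22}.$$

Its extreme Hessian eigenvalues are $1\pm\rho$. Take $U=\operatorname{diag}(x,z)$ with $x=(1-\sqrt2z^2)^{1/2}$. Then $U^*=\operatorname{diag}(1,0)$ and

$$\nabla\mathcal L(UU^\top)=z^2\operatorname{diag}(\rho-\sqrt2,\ 1-\sqrt2\rho),$$

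$$E+(U-U^*)(U-U^*)^\top=z^2\operatorname{diag}(-\sqrt2,\ 2)+O(z^4).$$

The quantity in the proposition is the inner product of these two matrices. It equals $(4-3\sqrt2\rho)z^4+O(z^6)$, which is negative for small $z\ne0$. □

### A.2 Proof of Theorem 3.2

The constraint $PQ^\top=M^*$ need not satisfy a constraint qualification. The following lemma shows that it still has a bounded multiplier.

**Lemma A.1.** For every $W\in\mathcal W$ there is a matrix $\Lambda$ with $\|\Lambda\|_2\le1$ such that every nearest point satisfies

$$X-P=\Lambda Q,\qquad Y-Q=\Lambda^\top P. \tag{A.6}$$

In the PSD model, $\Lambda$ can be chosen symmetric. Conversely, any $(P,Q)\in\mathcal S$ that satisfies (A.6) with $\|\Lambda\|_2\le1$ is a nearest point.

*Proof of Theorem 3.2.* By (A.6),

$$R=\Lambda QP^\top\Lambda=\Lambda M^{*\top}\Lambda,\qquad P^\top A=P^\top\Lambda Q=B^\top Q. \tag{A.7}$$

Hence $R$ has rank at most $r$, and it is PSD in the PSD model.

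Define $a\ge0$ and $N$ by

$$a^2=\|AQ^\top\|_F^2+\|BP^\top\|_F^2,\qquad N=A^\top A-B^\top B .$$

We first bound $a$. We have $E-R=AQ^\top+PB^\top$, and (A.7) gives

$$\langle AQ^\top,PB^\top\rangle=\langle P^\top A,B^\top Q\rangle=\|P^\top A\|_F^2\ge0 .$$

Therefore $a\le\|E-R\|_F$. Since $\|\Lambda\|_2\le1$,

$$\|A^\top A\|_F=\|AQ^\top\Lambda^\top\|_F\le\|AQ^\top\|_F,\qquad \|B^\top B\|_F=\|BP^\top\Lambda\|_F\le\|BP^\top\|_F .$$

Together with $\langle A^\top A,B^\top B\rangle=\|R\|_F^2$, these bounds yield $\|R\|_F^2\le a^2/2$ and $\|N\|_F\le a$. Thus $a\le\|E\|_F+a/\sqrt2$, that is,

$$a\le(2+\sqrt2)\|E\|_F. \tag{A.8}$$

Next we exchange $P$ and $Q$ in the definition of $a$. By (A.7), the cross terms cancel in the expansion of $X^\top X-Y^\top Y$. Hence $P^\top P-Q^\top Q=D-N$, and

$$\|AP^\top\|_F^2+\|BQ^\top\|_F^2=a^2+\langle N,D-N\rangle\le a^2+a\|D\|_F. \tag{A.9}$$

Finally, with $\dagger$ denoting the pseudoinverse,

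$$R=\Lambda M^{*\top}(M^{*\top})^\dagger M^{*\top}\Lambda=(AP^\top)(M^{*\top})^\dagger(QB^\top).$$

It follows that

$$\|R\|_*\le\frac{\|AP^\top\|_F\|BQ^\top\|_F}{\sigma_r}\le\frac{a^2+a\|D\|_F}{2\sigma_r}\le\frac{6\|E\|_F^2+2\|E\|_F\|D\|_F}{\sigma_r},$$

where the second inequality uses (A.9) and the third uses (A.8). □

### A.3 Proof of Proposition 4.2

**Lemma A.2.** Under Assumption 4.1, let $W\in\mathcal W$ and $G=\nabla\mathcal L(XY^\top)$. Then

$$\langle G,N\rangle\ge-\sqrt{2LF}\,\|N\|_F\quad\text{for }N\in\mathcal C_r,$$

$$\langle G,N\rangle\le\big(\|\nabla\mathcal L(M^*)\|_2+L\|E\|_F\big)\|N\|_F\quad\text{for }N\in\mathcal C_1 .$$

*Proof of Proposition 4.2.* Restricted convexity gives $\langle G,E\rangle\ge F$, and quadratic growth gives $\|E\|_F\le\sqrt{2F/\mu}$. Since $R\in\mathcal C_r$, identity (A.2) and Lemma A.2 imply

$$\langle\nabla\mathcal G(W),\Delta\rangle\ge F-\sqrt{2LF}\,\|R\|_F\ge F-\frac{\sqrt{2LF}\sqrt{2F/\mu}}{4\sqrt\kappa}=\frac F2 .$$

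The second claim follows from (3.1). □

### A.4 Proof of Theorem 4.3

We need bounds on $h$, and lower and upper models for $F$.

**Lemma A.3.**

(a) For every $W$, we have $\|R\|_*\le h\le\|E\|_*\le\sqrt{2k}\,\|E\|_F$.

(b) Suppose that $\|E\|_F\le\sigma/20$ and $\|D\|_2\le2\sigma$. If $k=r$ or $D\succeq\frac\sigma4I_k$, then $h\le2\|E\|_F^2/\sigma$.

**Lemma A.4.** Suppose that Assumption 4.1 holds and $0<\eta\le1/(26\widehat L\sigma_1)$. Let $W,q\in\mathcal W$ and $g=\nabla\mathcal G(W)$.

(a) We have $F(W+q)\ge F(W)+\langle g,q\rangle-\frac12\sqrt{2LF(W)}\,\|q\|^2$.

(b) If $\|E\|_F\le\sigma_1$, $\|D\|_2\le2\sigma_1$ and $\|q\|^2\le\sigma_1$, then

$$F(W+q)\le F(W)+\langle g,q\rangle+\|q\|^2/(4\eta).$$

(c) If $\|E\|_F\le\sigma_1$, $\|D\|_2\le2\sigma_1$ and $4\eta F(W)\le\sigma_1$, then

$$F(W-\eta g)\le F(W)-\tfrac34\eta\|g\|^2 .$$

The key lemma covers both momentum schedules. Let $s_t=s_0+\tau t$ with $s_0\ge2$ and $0\le\tau\le1/100$, and run (3.2) with $\beta_t=1-1/s_t$. Define

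$$p_t=W_t-W_{t-1},\qquad K_t=\frac{\|p_t\|^2}{2\eta},\qquad H_t=F_t+K_t,$$

$$\Psi_t=\eta s_t^2H_t+\tfrac14\big[(1-\tau)h_t+(s_t-1)(h_t-h_{t-1})\big],$$

$$\mathcal R=\{W\in\mathcal W:\ F(W)\le2F_0,\ \|D(W)-D_0\|_F\le19\Psi_0\}.$$

Since $p_0=0$, we have $\Psi_0\le\eta s_0^2F_0+h_0/4$.

**Lemma A.5.** Suppose that Assumption 4.1 holds, $0<\eta\le1/(26\widehat L\sigma_1)$ and $\Psi_0\le\sigma/76$. Suppose also that every point of $\mathcal R$ satisfies $\|E\|_F\le\sigma_1$, $\|D\|_2\le2\sigma_1$ and (4.1). Then, for all $t\ge0$:

1. $\eta s_t^2(F_t+\frac12K_t)\le\Psi_t\le\eta s_t^2(F_t+\frac32K_t)+\frac38h_t$.
2. $W_t,V_t\in\mathcal R$.
3. $\Psi_{t+1}\le\Psi_t-\eta s_{t+1}H_{t+1}/11$.

*Proof of Theorem 4.3.* Take $s_0=2$ and $\tau=1/100$. By (4.2) and Lemma A.3(a),

$$\Psi_0\le4\eta F_0+\|E_0\|_*/4\le0.00252\,\delta\le\sigma/76 .$$

On $\mathcal R$ we have $\|E\|_F\le2\sqrt{F_0/\mu}\le0.02\delta$ and $\|D\|_F\le0.058\delta$. Hence $24\|E\|_F+8\|D\|_F\le\delta$, and Lemma A.5 applies by Proposition 4.2. Statements 1 and 3 give $F_t\le\Psi_0/(\eta s_t^2)$, which is the first bound.

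For the second bound, put $b=k/(\mu\eta)$. Lemma A.3(a) and quadratic growth give $h\le2\sqrt{kF/\mu}$. By Young's inequality,

$$\tfrac38h_t\le\eta s_t^2F_t+\frac b{2s_t^2},\qquad\text{and so}\qquad \Psi_t\le2\eta s_t^2H_t+\frac b{2s_t^2}.$$

Write $s=s_{t+1}$. Using this bound at time $t+1$ in statement 3, we get

$$\Big(1+\frac1{22s}\Big)s^2\Psi_{t+1}\le s^2\Psi_t+\frac b{44s}\le\Big(1+\frac1{44s}\Big)s_t^2\Psi_t+\frac b{44s},$$

where the second inequality uses $(s/s_t)^2=(1-\tau/s)^{-2}\le1+2.1\tau/s$. Since $s_0^2\Psi_0\le\sigma\le b$, induction gives $s_t^2\Psi_t\le b$ for all $t$. Statement 1 then yields $F_t\le b/(\eta s_t^4)$ and $\|p_t\|^2\le4b/s_t^4$. The steps are summable, so $W_t$ converges. Its limit has $E=0$ by quadratic growth.

For gradient descent, write $g_t=\nabla\mathcal G(W_t)$. Lemma A.4(c) and (A.3) show by induction that

$$F_{t+1}\le F_t-\tfrac34\eta\|g_t\|^2,\qquad \|D_t-D_0\|_F\le\tfrac43\eta F_0\le10^{-5}\delta .$$

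Thus (4.1) holds at every iterate. Since $\|\Delta\|^2=2h$, it gives

$$\|g_t\|^2\ge\frac{F_t^2}{8h_t}\ge\frac1{16}\sqrt{\frac\mu k}\,F_t^{3/2}.$$

By convexity of $x\mapsto x^{-1/2}$, the quantity $F_t^{-1/2}$ increases by at least $\frac3{128}\eta\sqrt{\mu/k}$ in each step, until $F_t=0$. This proves the last claim. □

### A.5 Proof of Theorem 4.4

Take $\tau=0$ and $s_t=s=1/\alpha\ge\sqrt{26}$, so that $\eta s^2=1/(\mu\sigma)$. Wherever Lemma A.3(b) applies, quadratic growth gives

$$h\le4\eta s^2F. \tag{A.10}$$

The lemma applies at $W_0$, so $\Psi_0\le2\eta s^2F_0\le2\cdot10^{-4}\sigma$.

On $\mathcal R$ we therefore have $\|E\|_F\le0.02\delta$ and $\|D-D_0\|_2\le\sigma/4$. Since $W_0$ is regular, Lemma A.3(b) applies throughout $\mathcal R$. Combined with Lemma A.3(a), it gives

$$\|R\|_F\le2\|E\|_F^2/\sigma\le\|E\|_F/(4\sqrt\kappa).$$

Hence (4.1) holds on $\mathcal R$, and Lemma A.5 applies.

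Statement 1 and (A.10) give $\Psi_t\le3\eta s^2H_t$. Statement 3 then gives $(1+\alpha/33)\Psi_{t+1}\le\Psi_t$. The theorem follows from $F_t\le\Psi_t/(\eta s^2)$ and $\Psi_0\le2\eta s^2F_0$. □

### A.6 Proof of Theorem 4.7

We prove by induction that $h_t\le h_0$ and $\|D_t-D_0\|_F\le2(h_0-h_t)$. Assume both at time $t$, and drop the subscript. In both cases of the theorem, $\|D\|_2\le2\sigma$.

Since $E=AY^\top+XB^\top-R$, inequality (A.4) and Lemma A.3(a) give

$$\|E\|_F\le2\sqrt{(3\sigma_1+\|E\|_F)h}+h .$$

As $h\le10^{-4}\sigma_1$, this rules out $\|E\|_F>\sigma_1$. Consequently,

$$\|E\|_F\le4.01\sqrt{\sigma_1h}\le\frac\sigma{24\kappa},\qquad \|g\|^2\le L^2(\|X\|_2^2+\|Y\|_2^2)\le8L^2\sigma_1. \tag{A.11}$$

It follows that $\|R\|_F\le\|E\|_F/(2\kappa)$, by Theorem 3.2 in case 1 and by Lemma A.3 in case 2. Since $R$ has rank at most $k$, identity (A.2) gives

$$\langle g,\Delta\rangle\ge F-L\|R\|_F\ge F/2 .$$

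In particular $g\ne0$ when $F>0$. By (A.1) and (A.3),

$$h_{t+1}\le h_t-\frac{F_t^2}{8\|g_t\|^2},\qquad \|D_{t+1}-D_t\|_F\le\frac{F_t^2}{4\|g_t\|^2}\le2(h_t-h_{t+1}).$$

This closes the induction. Sharpness and (A.11) now give

$$h_{t+1}\le h_t-\frac{\|E_t\|_F^2}{64\kappa^2\sigma_1}. \tag{A.12}$$

In case 1, we have $\|E_t\|_F^2\ge h_t^2/(2k)$, so $h_T\le128k\kappa^2\sigma_1/T$. Summing (A.12) over $T\le t<2T$ proves the claim. In case 2, we have $\|E_t\|_F^2\ge\sigma h_t/2$, and the claim follows from (A.12) and (A.11). □

### A.7 Proof of Proposition 4.8

**Statement 1.** Let $m=n=k$ and $M^*=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$. With $Z=M-M^*$, set

$$\mathcal L(M)=\frac\mu2\|Z\|_F^2+\frac{L-\mu}2Z_{11}^2 .$$

Start from $X_0=Y_0=\operatorname{diag}(\sqrt{\sigma_1},\dots,\sqrt{\sigma_r},u_0,\dots,u_0)$, where $u_0=(2\eta\mu T^2)^{-1/2}$. For large $T$ this point meets the conditions of Theorem 4.3. Only the last $k-r$ diagonal entries move, and they obey

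$$v_t=u_t+\beta_t(u_t-u_{t-1}),\qquad u_{t+1}=v_t-\eta_t\mu v_t^3 .$$

Let $a=\eta\mu u_0^3=u_0/(2T^2)$. We claim that $0\le u_{t-1}-u_t\le ta$ for $t\le T$. If this holds up to time $t<T$, then $u_0\ge v_t\ge u_0-aT^2>0$, and the recursion gives the claim at time $t+1$.

Hence $u_t\ge u_0/2$ and $F_t\ge\mu(k-r)u_0^4/32$ for $t\le T$. For gradient descent, take $u_0=(2\eta\mu T)^{-1/2}$, so that each step has length at most $u_0/(2T)$.

**Statement 2.** The construction follows the approach of Zhang et al. (2019). Let $M^*=e_1e_1^\top\in\mathbb R^{2\times2}$ and $z=\sqrt{8/\kappa}$. Let $u=(\sqrt{1-z^2},z)^\top$, and let $w$ be a unit vector orthogonal to $u$. Put

$$E=uu^\top-M^*,\qquad \bar E=E/\|E\|_F,\qquad N=-ww^\top .$$

Then $\|E\|_F=\sqrt2z$, $\|E\|_*=2z$ and $\langle N,E\rangle=z^2$. With $Z=M-M^*$, define

$$\mathcal L(M)=\tfrac12\big(\|Z\|_F^2-\langle\bar E,Z\rangle^2+\langle N,Z\rangle^2\big).$$

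Its extreme Hessian eigenvalues are $1\pm\sqrt{1-z^2/2}$. Assumption 4.1 therefore holds with $L=2$ and $\mu=z^2/4$, which gives $\delta=z/\sqrt8$.

We have $\nabla\mathcal L(uu^\top)=z^2N$ and $Nu=0$. Thus $X=Y=[u,0]$ is stationary, and its loss gap is $z^4/2=16\mu\delta^2$.

**Statement 3.** For small $z>0$, let

$$P=\begin{pmatrix}1&1&0\\0&z&z\end{pmatrix},\qquad Q=\begin{pmatrix}1&0&0\\z&-z&z\end{pmatrix},\qquad \Lambda=\frac12\begin{pmatrix}-z/2\\1\end{pmatrix}\begin{pmatrix}-z&1\end{pmatrix}.$$

Then $PQ^\top=M^*=e_1e_1^\top$. By Lemma A.1, $(P,Q)$ is nearest to $W=(P+\Lambda Q,\,Q+\Lambda^\top P)$. Direct multiplication gives

$$R=\tfrac18z^2e_2e_2^\top+O(z^3),\qquad E-R=\Lambda QQ^\top+PP^\top\Lambda=\tfrac74z^2e_2e_2^\top+O(z^3).$$

Letting $z\to0$ proves the claim. □

## B Proofs of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

We use a penalty, together with the spare-column argument familiar from Burer–Monteiro theory (Journée et al., 2010). For $j\ge1$, let $(P_j,Q_j)$ minimize the coercive function

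$$\phi_j(P,Q)=\tfrac12\|W-(P,Q)\|^2+\tfrac j2\|PQ^\top-M^*\|_F^2$$

over factors of width $\bar k$. Stationarity gives (A.6) with $\Lambda_j=j(P_jQ_j^\top-M^*)$.

Since $\bar k>m+n$, there is a unit vector $z$ with $P_jz=0$ and $Q_jz=0$. By (A.6), also $Xz=0$ and $Yz=0$. For unit vectors $u$ and $v$, the perturbation $(P_j+\theta uz^\top,\,Q_j-\theta vz^\top)$ therefore changes $\phi_j$ by

$$\theta^2(1-u^\top\Lambda_jv)+j\theta^4/2 .$$

This is nonnegative for all $\theta$, so $\|\Lambda_j\|_2\le1$.

We have $\phi_j(P_j,Q_j)\le h(W)$ and $\|P_jQ_j^\top-M^*\|_2\le1/j$. Hence a subsequence of $(P_j,Q_j,\Lambda_j)$ converges to a nearest point and a multiplier $\Lambda$ that satisfy (A.6), with $\|\Lambda\|_2\le1$.

For any $\Lambda$ with $\|\Lambda\|_2\le1$, the quadratic function

$$\ell(P,Q)=\tfrac12\|W-(P,Q)\|^2+\langle\Lambda,PQ^\top-M^*\rangle$$

is convex, and (A.6) is its stationarity condition. On $\mathcal S$ it equals half the squared distance to $W$. This proves the converse statement. For the multiplier found above, it also shows that $\min\ell=h(W)$. Every nearest point therefore minimizes $\ell$ and satisfies (A.6).

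In the PSD model, exchanging $P$ and $Q$ preserves the set of nearest points. Thus $\Lambda^\top$ is also a multiplier for every nearest point, and so is $(\Lambda+\Lambda^\top)/2$. □

### B.2 Proof of Lemma A.2

Let $M=XY^\top$, $\|N\|_F=1$ and $\theta>0$. If $N\in\mathcal C_r$, then $M+\theta N\in\mathcal C_{k+r}$, and

$$0\le\mathcal L(M+\theta N)-\mathcal L(M^*)\le F+\theta\langle G,N\rangle+L\theta^2/2 .$$

Optimizing over $\theta$ proves the first bound. If $N\in\mathcal C_1$, then

$$\mathcal L(M^*+\theta N)\ge\mathcal L(M)-\langle G,E\rangle+\theta\langle G,N\rangle\ge\mathcal L(M^*)-\tfrac L2\|E\|_F^2+\theta\langle G,N\rangle,$$

where we used convexity and then smoothness at $M$. By smoothness at $M^*$, the left side is at most $\mathcal L(M^*)+\theta\|\nabla\mathcal L(M^*)\|_2+L\theta^2/2$. Optimizing over $\theta$ proves the second bound. □

### B.3 Proof of Lemma A.3

(a) We have $\|R\|_*\le\|A\|_F\|B\|_F\le h$. By the SVD, we can write $-E=P'Q'^\top$ with $\|P'\|_F^2=\|Q'\|_F^2=\|E\|_*$. Placing $P'$ and $Q'$ in the extra columns of $X$ and $Y$ gives a point of $\mathcal S$, so $h\le\|E\|_*$. The last bound holds because $E$ has rank at most $2k$.

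(b) We work at width $k$. Let $M=XY^\top$ and $y=\sigma_r^2(Y)$. By (A.5),

$$M^\top M\preceq(YY^\top)^2+2\sigma YY^\top .$$

Hence $(0.95\sigma)^2\le y^2+2\sigma y$, which gives $\sigma_r(Y)\ge0.6\sqrt\sigma$. The same bound holds for $X$. In both cases of the lemma, it follows that $\sigma_k(X)\ge\sqrt\sigma/2$.

Let $\Pi=XX^\dagger$ and $\widetilde Q=(X^\dagger M^*)^\top$. Then

$$\|Y-\widetilde Q\|_F=\|X^\dagger E\|_F\le2\|\Pi E\|_F/\sqrt\sigma\le0.1\sqrt\sigma .$$

So $\sigma_r(\widetilde Q)\ge\sqrt\sigma/2$, and the column space of $\widetilde Q$ equals the row space of $M^*$. Set

$$\widetilde P=X+(I-\Pi)M^*(\widetilde Q^\top)^\dagger .$$

Then $\widetilde P\widetilde Q^\top=M^*$. Since $(I-\Pi)M^*=-(I-\Pi)E$, we also have $\|X-\widetilde P\|_F\le2\|(I-\Pi)E\|_F/\sqrt\sigma$. Adding the squares of the two distances gives $2h\le4\|E\|_F^2/\sigma$. □

### B.4 Proof of Lemma A.4

Write $q=(q_X,q_Y)$ and $G=\nabla\mathcal L(XY^\top)$. Moving from $W$ to $W+q$ changes the product by

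$$Z=q_XY^\top+Xq_Y^\top+q_Xq_Y^\top,$$

and $\langle G,Z\rangle=\langle g,q\rangle+\langle G,q_Xq_Y^\top\rangle$. The matrix $q_Xq_Y^\top$ is a sum of elements of $\mathcal C_1$ whose Frobenius norms add up to at most $\|q\|^2/2$.

(a) Apply restricted convexity, and then the first bound of Lemma A.2 to each of these elements.

(b) The second bound of Lemma A.2 gives $\langle G,q_Xq_Y^\top\rangle\le\widehat L\sigma_1\|q\|^2/2$. By (A.4), $\|X\|_2^2$ and $\|Y\|_2^2$ are at most $4\sigma_1$, so

$$\|Z\|_F^2\le(\sqrt8+\tfrac12)^2\sigma_1\|q\|^2\le12\sigma_1\|q\|^2 .$$

By restricted smoothness, the second-order terms total at most $13\widehat L\sigma_1\|q\|^2/2\le\|q\|^2/(4\eta)$.

(c) We may assume $g\ne0$, and then $F(W)>0$. Apply (b) with $q=-2\sqrt{\eta F(W)}\,g/\|g\|$. Since $F(W+q)\ge0$, we obtain $\eta\|g\|^2\le F(W)$. Thus $\|\eta g\|^2\le\sigma_1$, and (b) with $q=-\eta g$ proves the claim. □

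### B.5 Proof of Lemma A.5

**Statement 1.** The function $\sqrt{2h}$ is 1-Lipschitz. Therefore

$$(s_t-1)|h_t-h_{t-1}|\le(s_t-1)\Big(\sqrt{2h_t}\,\|p_t\|+\tfrac12\|p_t\|^2\Big)\le\tfrac12h_t+2\eta s_t^2K_t,$$

where the second step is Young's inequality. Substituting this into the definition of $\Psi_t$ proves statement 1. In particular $\Psi_t\ge0$.

Let $g_t=\nabla\mathcal G(V_t)$ and $J_t=4K_t+\eta\|g_t\|^2$. We prove statement 2 by induction, together with

$$H_{t+1}\le H_t-K_t/s_t-\tfrac\eta4\|g_t\|^2, \tag{B.1}$$

$$\Psi_{t+1}\le\Psi_t-\eta s_t\big[(\tfrac18-3\tau)H_{t+1}+\tfrac1{16}J_t\big]. \tag{B.2}$$

Statement 3 follows from (B.2), because $(\frac18-3\tau)s_t\ge s_{t+1}/11$.

Assume that (B.1) and (B.2) hold at all times before $t$. Then

$$H_t\le F_0,\qquad \Psi_t\le\Psi_0,\qquad \sum_{j<t}\eta s_jJ_j\le16\Psi_0,\qquad \|p_t\|^2\le\frac{4\Psi_t}{s_t^2}\le\Psi_0. \tag{B.3}$$

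**The imbalance.** Since $D$ is a quadratic map,

$$D(V_j)=D_j+\beta_j(D_j-D_{j-1})+\beta_j(1+\beta_j)D(p_j). \tag{B.4}$$

Let $d_j=\|D_j-D_{j-1}\|_F$, so that $d_0=0$. By (B.4) and (A.3), $d_{j+1}\le\beta_jd_j+\eta J_j$. Multiply this by $s_j$ and sum over $j<t$. Using $s_j\beta_j=s_j-1$ and $s_j=(s_{j+1}-1)+(1-\tau)$, we obtain

$$(s_t-1)d_t+(1-\tau)\sum_{j=1}^td_j\le16\Psi_0 .$$

Thus $d_t+\sum_{j\le t}d_j\le17\Psi_0$. With (B.3) and (B.4), this gives

$$\|D_t-D_0\|_F\le17\Psi_0,\qquad \|D(V_t)-D_0\|_F\le19\Psi_0 .$$

In particular $W_t\in\mathcal R$.

**The extrapolated point.** Apply Lemma A.4(b) at $W_t$ with $q=\beta_tp_t$ and with $q=-\beta_tp_t$, and add the two inequalities. Since $F\ge0$,

$$F(V_t)\le2F_t+K_t\le\min\Big\{2F_0,\ \frac{2\Psi_0}{\eta s_t^2}\Big\}.$$

Hence $V_t\in\mathcal R$, which proves statement 2 at time $t$. The same bound gives $4\eta F(V_t)\le\sigma_1$. Since $4L\eta\Psi_0\le1$, it also gives

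$$\eta\sqrt{2LF(V_t)}\le1/s_t=1-\beta_t. \tag{B.5}$$

By Lemma A.4(c),

$$F_{t+1}\le F(V_t)-\tfrac34\eta\|g_t\|^2. \tag{B.6}$$

**The energy.** Using $p_{t+1}=\beta_tp_t-\eta g_t$, we have

$$\begin{aligned}H_{t+1}&\le F(V_t)-\beta_t\langle g_t,p_t\rangle+\beta_t^2K_t-\tfrac\eta4\|g_t\|^2\\&\le F_t+\beta_t^2\big(1+\eta\sqrt{2LF(V_t)}\big)K_t-\tfrac\eta4\|g_t\|^2\\&\le F_t+\beta_tK_t-\tfrac\eta4\|g_t\|^2,\end{aligned}$$

where the first inequality uses (B.6), the second uses Lemma A.4(a) at $V_t$ with $q=-\beta_tp_t$, and the third uses (B.5) and $\beta_t(2-\beta_t)\le1$. This is (B.1).

**The distance.** Apply (A.1) at $W_t$ with $q=\beta_tp_t$ and with $q=-p_t$, using the same nearest point. Adding $\beta_t$ times the second inequality to the first cancels the linear terms, and leaves

$$h(V_t)\le h_t+\beta_t(h_t-h_{t-1})+2\eta K_t .$$

Next, (A.1) at $V_t$, together with (4.1) and (B.6), gives

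$$h_{t+1}\le h(V_t)-\tfrac\eta2F(V_t)+\tfrac{\eta^2}2\|g_t\|^2\le h(V_t)-\tfrac\eta2F_{t+1}+\tfrac{\eta^2}8\|g_t\|^2 .$$

No relation between the nearest points of $W_t$ and $V_t$ is needed. Combining the two bounds,

$$(h_{t+1}-h_t)-\beta_t(h_t-h_{t-1})\le2\eta K_t-\tfrac\eta2F_{t+1}+\tfrac{\eta^2}8\|g_t\|^2. \tag{B.7}$$

**The Lyapunov function.** From time $t$ to time $t+1$, the bracket in the definition of $\Psi_t$ changes by exactly $s_t$ times the left side of (B.7). Also $s_{t+1}^2-s_t^2\le3\tau s_t$ and $s_t\ge2$. Hence (B.1) and (B.7) give

$$\Psi_{t+1}-\Psi_t\le\eta s_t\Big[3\tau H_{t+1}-\tfrac18F_{t+1}-\tfrac12K_t-\tfrac{15}{32}\eta\|g_t\|^2\Big].$$

Since $K_{t+1}\le2K_t+\eta\|g_t\|^2$, we have

$$\tfrac12K_t+\tfrac{15}{32}\eta\|g_t\|^2\ge\tfrac18K_{t+1}+\tfrac1{16}J_t .$$

This proves (B.2) and closes the induction. □
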